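# Optimal Parameter-Free Dynamic Regret for Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit convex optimization with one-point feedback, a learner sees each loss function only at the point it plays. We study its dynamic regret over $T$ rounds in dimension $d$, against an oblivious adversary and a comparator sequence of unknown path-length $P_T$. Zhao, Wang, Zhang and Zhou gave a parameter-free algorithm with regret $O(T^{3/4}(1+P_T)^{1/2})$. We give a polynomial-time parameter-free algorithm with regret
$$\widetilde O\big(d^{3/2}\sqrt T+d\,T^{2/3}P_T^{1/3}\big),$$
with high probability and for all comparator sequences at once. A new lower bound shows that the dependence on $T$ and $P_T$ is optimal up to logarithms, even for learners that know $P_T$. For smooth losses on a ball, the same algorithm attains the optimal rate $\sqrt T+T^{3/5}P_T^{2/5}$. The upper bounds follow from a black-box reduction that turns high-probability static regret $\Gamma\sqrt T$, in any adversarial bandit problem, into regret $\widetilde O(\Gamma\sqrt{ST})$ against comparators with an unknown number $S$ of constant pieces.

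## 1 Introduction

Bandit convex optimization (BCO) is a repeated game on a convex body $\mathcal X\subset\mathbb R^d$. In round $t$ the learner picks $x_t\in\mathcal X$ and observes the single number $f_t(x_t)$, where $f_t$ is a convex loss. When the environment drifts, no fixed point is a good benchmark. Following Zinkevich (2003), one then measures the *dynamic regret* against a sequence $u=(u_1,\dots,u_T)\in\mathcal X^T$ in terms of its *path-length*:
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$
The learner never sees $u$, so it should not need $P_T$ as an input. An algorithm that does not is called *parameter-free*.

Zhao et al. (2019) gave the first parameter-free algorithm for this problem. Their one-point bound, $O(T^{3/4}(1+P_T)^{1/2})$, is trivial once $P_T\ge\sqrt T$. Bandit gradient descent attains $T^{3/4}(1+P_T)^{1/4}$ when tuned with $P_T$, and they left open whether this is possible without tuning. Liu et al. (2025) later reached $\sqrt T+T^{2/3}P_T^{1/3}$, with an algorithm that knows $P_T$ and does not run in polynomial time. Their lower bound has order $T^{3/5}P_T^{2/5}$. These works leave both the minimax rate and the cost of not knowing $P_T$ undetermined.

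We determine both, up to logarithms and the dependence on $d$.

**Table 1.** One-point feedback and convex Lipschitz losses. Logarithmic factors are omitted.

| Dynamic regret | Parameter-free | Polynomial time | Reference |
|---|---|---|---|
| $d\,T^{3/4}(1+P_T)^{1/2}$ | yes | yes | Zhao et al. (2019) |
| $\sqrt d\,T^{3/4}(1+P_T)^{1/4}$ | no | yes | Zhao et al. (2019) |
| $d^{5/2}\sqrt T+d^{5/3}T^{2/3}P_T^{1/3}$ | no | no | Liu et al. (2025) |
| $d^{3/2}\sqrt T+d\,T^{2/3}P_T^{1/3}$ | yes | yes | Theorem 2(a) |
| $\sqrt d\,T^{3/4}(1+P_T)^{1/4}$ | yes | yes | Theorem 2(b) |
| lower bound: $\min\{T,\ d\sqrt T+d^{2/3}T^{2/3}P_T^{1/3}\}$ | | | Theorem 3(a) |

Our contributions are the following.

- We give a black-box reduction from static regret to switching regret with an unknown number of switches (Theorem 1). To our knowledge it is the first for general adversarial bandits that loses only logarithmic factors.
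- We derive the two parameter-free upper bounds of Table 1 and a switching regret of $\widetilde O(d^{3/2}\sqrt{ST})$ (Theorem 2). Theorem 2(b) answers the question of Zhao et al. up to logarithms.
- We show that $\sqrt T+T^{2/3}P_T^{1/3}$ is the minimax rate for Lipschitz losses, and that $\sqrt T+T^{3/5}P_T^{2/5}$ is the minimax rate for smooth losses on a ball (Theorems 3 and 4).

Section 2 discusses earlier work. Section 3 describes the learners that the reduction takes as input, and Section 4 presents the reduction and the main theorem. Section 5 contains the lower bound and extensions. The proofs are in Sections 6 and 7 and the appendices.

## 2 Related Work

### 2.1 Bandit Convex Optimization

Flaxman et al. (2005) obtained static regret $O(T^{3/4})$ with bandit gradient descent (BGD). Bubeck et al. (2017) gave the first polynomial-time algorithm with regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$. Among efficient algorithms, the dimension factor was lowered to $d^{7/2}$ by Fokkema et al. (2024) and to $d^{3/2}$ by Bakhtiari et al. (2026). Our dimension dependence is inherited from the last of these. Rajaraman and Han (2026) prove a static lower bound of order $d^{4/3}\sqrt T$.

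### 2.2 Dynamic Regret

With two-point feedback, He et al. (2025) sharpened the bound of Zhao et al. to the optimal $O(\sqrt{dT(1+P_T)})$. We therefore treat only one-point feedback. For that model, Liu et al. (2025) also analyze a gradient-based method and a parameter-free variant of it. On convex losses, their path-length bound for this method is $T^{4/5}P_T^{1/5}$ even when it is tuned.

In stochastic environments, unknown non-stationarity can be handled by re-exploring at random times and scales (Auer et al., 2019). Wei and Luo (2021) made this approach black-box. For adversarial multi-armed bandits, optimal adaptation to an unknown number of switches is impossible against an adaptive adversary (Marinov and Zimmert, 2021). Rumi et al. (2026) obtained it for unconstrained linear bandits, and Zhang (2026) obtained it for finitely many arms and an oblivious adversary.

The work of Zhang is the closest to ours, and we follow its architecture. A main learner is updated on a random half of the rounds. It is challenged on dyadic intervals by subroutines of randomized sensitivity, whose observed gains trigger and pay for a restart. That construction uses a loss estimate for each arm and the tunable tracking guarantee of EXP3.S. Its regret grows polynomially with the number of arms, so discretizing a convex body does not give our rates. We replace these components by ones that need only a static regret guarantee.

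We borrow two further ideas. Restarting once regret is certified to be negative appears in Hazan and Li (2016) and Bubeck et al. (2017). Our betting rule is in the spirit of multiplicative bandit updates that avoid importance weights (Zimmert and Marinov, 2024).

## 3 Base Learners

### 3.1 Assumptions

We use the model of Zhao et al., with losses rescaled to $[0,1]$. Norms are Euclidean and $\mathbb B$ is the unit ball.

**Assumption 1.** The set $\mathcal X$ is compact and convex, and $r\mathbb B\subseteq\mathcal X\subseteq R\mathbb B$.

**Assumption 2.** Every $f_t:\mathcal X\to[0,1]$ is convex and $L$-Lipschitz.

**Assumption 3.** The losses are fixed before the game begins.

Fix $T\ge2$ and $\delta\in(0,1)$, and set
$$\ell=\lceil5\ln(2T/\delta)\rceil .$$
Then $\ell\ge1+\log_2T$ and $e^\ell\ge T$. The notation $\widetilde O$ hides powers of $\log(dT/\delta)$ and the dependence on $L,R,r$.

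### 3.2 Definition and Examples

For $b\ge0$, call a sequence *$b$-short* if its path-length is at most $b$. Subsequences of a $b$-short sequence are $b$-short. Let $S_b(u)$ be the least number of intervals in a partition of $[T]=\{1,\dots,T\}$ such that $u$ is $b$-short on each interval. Thus $S_0(u)$ is the number of constant pieces of $u$.

**Definition 1.** Let $\beta\in[1/2,1)$ and $\Gamma\ge\sqrt\ell$. A bandit algorithm is a *$(\Gamma,\beta,b)$-base learner* if, for every fixed loss sequence and every fixed $b$-short comparator, its actions $y_i$ satisfy, with probability at least $1-e^{-\ell}$,
$$\sum_{i=1}^k\big(f_i(y_i)-f_i(u_i)\big)\le\Gamma k^\beta\qquad\text{for all }k\le T.$$

For $b=0$ this is an ordinary static regret bound.

**Proposition 1.** Under Assumptions 1–3, there are base learners with

- (a) $\Gamma=\widetilde O(d^{3/2})$, $\beta=1/2$ and $b=0$, obtained from the algorithm of Bakhtiari et al. (2026);
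- (b) $\Gamma=\widetilde O(\sqrt d)$, $\beta=3/4$ and $b=R$, obtained from BGD.

## 4 Self-Financed Restarts (SFR)

Every copy of the base learner holds a *pending action*. To *feed* the copy in round $t$ is to give it the value of $f_t$ at that action, after which it produces a new one. A pending action may also be played without feeding the copy.

SFR mostly follows one copy, the *leader*, whose pending action in round $t$ is $z_t$. It also runs *trials*. In a trial, a fresh copy, the *challenger*, is fed at a low rate on a time interval and is played more often if it does better than the leader. SFR restarts when the trials have gained enough to cancel all static regret incurred since the last restart. As a result, only the stretches in which the comparator changes, and the final stretch, can contribute positive regret.

**Phases and types.** Time is divided into phases. Each has a nominal length $n$, a power of two, and its rounds are numbered $1,\dots,n$. Put
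$$\rho=\frac1{8\ell^2},\qquad\Psi(n)=\ell^3\Gamma n^\beta .$$
A *type* is a pair $(B,m)$ of powers of two with $B\le n$, $1\le m\le\rho B$ and $m^{1-\beta}\ge10\Gamma$. There are at most $\ell^2$ types. Each has parameters
$$q=\frac mB,\quad\Delta=\frac{10\Gamma m^\beta}{q},\quad a=2\ell q\Delta,\quad\eta=\frac{4\ell}\Delta,\quad K=\Big\lceil\frac\rho{2\eta}\Big\rceil,\quad p=\min\Big\{1,\frac{Bn^{\beta-1}}{m^\beta}\Big\}.\tag{1}$$
Here $B$ is the length of a trial, $q$ its feeding rate, and $\Delta$ the amount of leader regret it is meant to detect. The remaining parameters are a loss limit $a$, a betting rate $\eta$, a prize $K$ and a selection probability $p$.

The condition $m^{1-\beta}\ge10\Gamma$ is equivalent to $\Delta\le B$, and it implies $m\ge100\ell$. Consequently
$$\rho\Delta\ge q\Delta\ge10\sqrt{m\ell}\ge100\ell,\qquad\eta(K+1)\le\frac\rho2+2\eta\le\rho,\qquad K\le\Delta\le T.\tag{2}$$

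**Trials.** A *dyadic interval* has the form $\{(i-1)B+1,\dots,iB\}\subseteq[n]$, with $B$ a power of two. A trial consists of a type $(B,m)$ and a dyadic interval $I$ of length $B$. Each trial is *selected* independently with probability $p$.

A selected trial has a fresh challenger with pending action $y_t$, an *account* $A$, and an integer number $N$ of *chips*. Both $A$ and $N$ start at zero. The trial is *active* in round $t$ if $t\in I$ and, at the start of that round, $A\ge-a$ and $N<K$. An active trial has four moves.

| Move | Probability | Play | Update |
|---|---|---|---|
| train | $q$ | $y_t$ | feed the challenger and set $A\leftarrow A-f_t(y_t)$ |
| control | $q$ | $z_t$ | $A\leftarrow A+f_t(z_t)$ |
| bet | $\eta N$ | $y_t$ | with probability $f_t(y_t)$, set $N\leftarrow N-1$ |
| collect | $\eta(N+2)$ | $z_t$ | with probability $f_t(z_t)$, set $N\leftarrow N+1$ |

Note that $N$ never becomes negative.

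To make all moves mutually exclusive, give each type four *slots*, one for each move. The slots are fixed disjoint subintervals of $[1/2,1)$ of length $\rho$, and they fit because $4\rho\ell^2=1/2$. In round $t$ we draw $U_t$ uniformly from $[0,1)$. A move of probability $w$ is *triggered* if $U_t$ falls in the initial part of length $w$ of its slot. This is well defined, since $w\le\rho$ by (2) and at most one trial of each type is active at a time.

**Algorithm 1 (SFR).** Set $n=1$ and repeat the following until $T$ rounds have been played.

1. Begin a phase with a fresh leader and freshly selected trials.
2. For $t=1,\dots,n$:
   - Draw $U_t$. If $U_t<1/2$, play $z_t$ and feed the leader. If $U_t$ triggers a move of an active trial, perform that move. Otherwise play $z_t$.
   - Let $W_t$ be the total number of chips held by the trials of this phase, active or not. If $W_t\ge300\Psi(n)$, the phase *succeeds* and ends at once.
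3. If the phase succeeded, set $n\leftarrow1$. Otherwise set $n\leftarrow2n$.

SFR evaluates the loss once per round, keeps at most $\ell^2+1$ copies alive, and feeds at most one of them per round.

**Theorem 1.** Run SFR with a $(\Gamma,\beta,b)$-base learner. With probability at least $1-\delta$,
$$\mathrm{Reg}_T(u)\le c\,\ell^7\,\Gamma\,S_b(u)^{1-\beta}\,T^\beta\qquad\text{for all }u\in\mathcal X^T,$$
where $c$ is an absolute constant.

Together with Proposition 1, this yields our main result.

**Theorem 2.** Under Assumptions 1–3, each of the following holds with probability at least $1-\delta$, simultaneously for all $u\in\mathcal X^T$.

(a) With the base learner of Proposition 1(a), SFR satisfies both
$$\mathrm{Reg}_T(u)=\widetilde O\big(d^{3/2}\sqrt{S_0(u)\,T}\big)\qquad\text{and}\qquad\mathrm{Reg}_T(u)=\widetilde O\big(d^{3/2}\sqrt T+d\,T^{2/3}P_T^{1/3}\big).$$

(b) With the base learner of Proposition 1(b), SFR satisfies
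$$\mathrm{Reg}_T(u)=\widetilde O\big(\sqrt d\,T^{3/4}(1+P_T)^{1/4}\big).$$

**Remark 1.** Taking $\delta=1/T$ gives the same bounds in expectation. For fixed $d$, both path-length bounds remain sublinear until $P_T$ is within logarithmic factors of $T$. At $P_T=\sqrt T$, where the parameter-free bound of Zhao et al. is linear, part (a) gives $\widetilde O(T^{5/6})$.

## 5 Lower Bound and Extensions

### 5.1 Lower Bound

**Theorem 3.** There is an absolute constant $c'>0$ with the following property. Let $\mathcal X=\mathbb B$ and $P\ge0$, and consider any one-point algorithm, which may know $P$.

(a) There are fixed convex $1$-Lipschitz losses with values in $[0,1]$, and a comparator with $P_T\le P$, such that
$$\mathbb E\,\mathrm{Reg}_T(u)\ge c'\min\{T,\ d\sqrt T+d^{2/3}T^{2/3}P^{1/3}\}.$$

(b) If the losses must also have $1$-Lipschitz gradients, the same holds with the bound
$$c'\min\{T,\ d\sqrt T+d^{4/5}T^{3/5}P^{2/5}\}.$$

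The proof is in Appendix B. Part (a) shows that Theorem 2(a) is optimal in $T$ and $P_T$ up to logarithms. The rate in part (b) is due to Liu et al. (2025), who use noisy feedback. We include it because the same construction gives it for exact evaluations of bounded losses.

### 5.2 Extension to Smooth Losses

SFR benefits from smoothness without being told about it.

**Theorem 4.** Let $\mathcal X=\mathbb B$, and suppose in addition that each $f_t$ has a $\nu$-Lipschitz gradient. On the event of Theorem 2(a), every $u\in\mathcal X^T$ satisfies
$$\mathrm{Reg}_T(u)=\widetilde O\big(d^{3/2}\sqrt T+(1+\nu)\,d^{7/5}T^{3/5}P_T^{2/5}\big).$$

This matches Theorem 3(b) in $T$ and $P_T$. The proof is in Appendix C.

### 5.3 Unknown Horizon and Other Action Sets

If $T$ is unknown, run SFR with horizon $2^i$ and confidence parameter $\delta2^{-i}$ for $i=1,2,\dots$. An unfinished last run is analyzed by setting its remaining losses to zero. The bounds of Theorems 2 and 4 are monotone in $S_0(u)$ and $P_T$ and grow geometrically in $i$. They therefore hold for every fixed $T$.

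For $b=0$, the proof of Theorem 1 uses no convexity and no geometry. It applies to any action set and any class of $[0,1]$-valued losses for which a base learner exists.

## 6 Analysis of the Base Learners

We prove Proposition 1. Put $\varepsilon=e^{-\ell}/T$, so that $\ln(1/\varepsilon)\le2\ell$.

**From fixed horizons to all times.** Suppose that for each $n\le T$ some algorithm has regret at most $\Gamma_0n^\beta$ after exactly $n$ rounds, with probability at least $1-\varepsilon$, against any fixed $b$-short comparator. The same bound holds at any fixed earlier round, as one sees by replacing the later losses with zero.

Run these algorithms in succession with $n=1,2,4,\dots$, and take a union bound over the $T$ rounds. For $\beta\ge1/2$ we have
$$\sum_{i\ge0:\ 2^i\le k}2^{i\beta}\le3.5\,k^\beta .\tag{3}$$
The result is therefore a base learner with $\Gamma=\max\{3.5\Gamma_0,\sqrt\ell\}$.

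**Part (a).** We use the main theorem of Bakhtiari et al. (2026), with the affine preprocessing stated after it.

> For every convex body in $\mathbb R^d$, horizon $n$ and $\varepsilon\in(0,1/2)$, there is a one-point algorithm whose static regret on convex $[0,1]$-valued losses is $O\big(d^{3/2}\sqrt{\log(ed)}\,\log^5(100nd/\varepsilon)\sqrt n\big)$ with probability at least $1-\varepsilon$. It runs in polynomial time, given inner and outer balls, a separation oracle and the gauge of the body.

Part (a) follows. Using Theorem 1 of Fokkema et al. (2024) instead, whose high-probability bound is $\widetilde O(d^{7/2}\sqrt n)$, would change only the powers of $d$ and of the logarithms in our results.

**Part (b).** This is the analysis of Flaxman et al. (2005) and Zinkevich (2003), with a concentration step added. If $n\le d^2$, the regret is at most $n\le\sqrt d\,n^{3/4}$. Otherwise set
$$\gamma=r\sqrt d\,n^{-1/4},\qquad\lambda=\frac{R\gamma}{d\sqrt n},\qquad\mathcal X'=(1-\gamma/r)\mathcal X .$$
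Starting from $w_1=0$, BGD plays $y_i=w_i+\gamma\sigma_i\in\mathcal X$, where $\sigma_i$ is a uniform unit vector. It then sets
$$\tilde g_i=\frac d\gamma f_i(y_i)\sigma_i,\qquad w_{i+1}=\mathrm{Proj}_{\mathcal X'}(w_i-\lambda\tilde g_i).$$
Let $\hat f_i(w)$ be the average of $f_i$ over $w+\gamma\mathbb B$. On $\mathcal X'$ this function is convex and within $L\gamma$ of $f_i$. By Lemma 2.1 of Flaxman et al., the conditional mean of $\tilde g_i$ is $\nabla\hat f_i(w_i)$.

Let $u$ be $R$-short and put $v_i=(1-\gamma/r)u_i$. Then
$$\langle\tilde g_i,w_i-v_i\rangle\le\frac{\|w_i-v_i\|^2-\|w_{i+1}-v_i\|^2}{2\lambda}+\frac{\lambda d^2}{2\gamma^2}.$$
Also $\|w_{i+1}-v_{i+1}\|^2-\|w_{i+1}-v_i\|^2\le4R\|v_{i+1}-v_i\|$. Summing gives
$$\sum_{i\le n}\langle\tilde g_i,w_i-v_i\rangle\le\frac{5R^2}{2\lambda}+\frac{\lambda nd^2}{2\gamma^2}=\frac{3Rd\sqrt n}\gamma .$$
Each summand has absolute value at most $2Rd/\gamma$ and conditional mean at least $\hat f_i(w_i)-\hat f_i(v_i)$. Moreover,
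$$f_i(y_i)-f_i(u_i)\le\hat f_i(w_i)-\hat f_i(v_i)+(3+R/r)L\gamma .$$
By the Azuma–Hoeffding inequality, with probability at least $1-\varepsilon$ the regret is at most
$$\Big(\frac{3R}r\big(1+\sqrt{\ln(1/\varepsilon)}\big)+4LR\Big)\sqrt d\,n^{3/4}.\qquad\square$$

## 7 Analysis of SFR

Fix a comparator $u$. In Sections 7.1–7.4 we study one phase with a deterministic starting time and nominal length $n\le T$, and write $\Psi=\Psi(n)$.

For the analysis, let the phase run for all $n$ rounds even after it succeeds, repeating $f_T$ and $u_T$ beyond the horizon if necessary. The real phase is an initial segment of this extended one.

Let $\mathcal F_0$ contain the selection coins and the random seeds of all copies. Let $\mathcal F_t$ add the variables $U_i$ and the coins used in chip updates for rounds $i\le t$. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. The pending actions of round $t$ are $\mathcal F_{t-1}$-measurable.

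For every trial, define $y_t$ on all of $I$ as if its challenger were fed whenever $U_t$ falls in the first $q$ units of its training slot. The active rounds of a trial form a prefix of $I$, so this agrees with the real pending action while the trial is active. Put
$$g_t=f_t(z_t)-f_t(y_t),\qquad D(J)=\sum_{t\in J}\big(f_t(z_t)-f_t(u_t)\big).$$
Thus $g_t$ is the challenger's advantage over the leader, and $D(J)$ is the leader's regret on $J$. The concentration bounds (F), (C1) and (C2) used below are stated in Appendix A.

### 7.1 Copies Fed at a Low Rate

**Lemma 1.** Let $u$ be $b$-short on a fixed interval $I$ with $|I|\le B$. Suppose a fresh copy, with pending actions $y_t$, is fed in each round of $I$ independently with probability $q$. Put $m=qB$. With probability at least $1-3e^{-\ell}$, every prefix $J$ of $I$ satisfies
$$\sum_{t\in J}\big(f_t(y_t)-f_t(u_t)\big)\le5\Gamma m^\beta/q .$$

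*Proof.* If $m<\ell$, then $m^{1-\beta}\le\sqrt\ell\le\Gamma$ and the right side exceeds $B$. Assume $m\ge\ell$. Let $\xi_t$ indicate feeding, and put $e_t=f_t(y_t)-f_t(u_t)$.

By (C1), the copy is fed at most $3m$ times. Conditionally on all the $\xi_t$, it faces a fixed loss sequence and a fixed $b$-short comparator. Definition 1 then gives $\sum_J\xi_te_t\le\Gamma(3m)^\beta$ for all prefixes $J$. Finally, (F) applied to $-\xi_te_t$ with $v=m$ gives
$$q\sum_Je_t\le\sum_J\xi_te_t+2\sqrt{m\ell}\le5\Gamma m^\beta .$$
Each of the three steps fails with probability at most $e^{-\ell}$. $\square$

Apply the lemma to the leader, with $q=1/2$ and $B=n$. With probability at least $1-3Te^{-\ell}$,
$$D([\tau])\le10\Psi\quad\text{for every }\tau\le n\text{ such that }u\text{ is }b\text{-short on }[\tau].\tag{4}$$

### 7.2 The Cost of the Trials

The next lemma shows that the trials cost $O(\Psi)$ in total, and that chips correspond to loss actually saved.

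**Lemma 2.** With probability at least $1-2e^{-\ell}$,
$$\sum_{t\le\tau}\big(f_t(x_t)-f_t(z_t)\big)\le70\Psi-W_\tau\qquad\text{for all }\tau\le n.$$

*Proof.* Let $Y_t$ be the sum of $A+N$ over all selected trials after round $t$. The table of moves gives
$$\mathbb E_{t-1}[f_t(x_t)-f_t(z_t)]=-\sum_{\text{active}}(q+\eta N)g_t,$$
$$\mathbb E_{t-1}[Y_t-Y_{t-1}]=\sum_{\text{active}}\big((q+\eta N)g_t+2\eta f_t(z_t)\big).$$
Hence $X_t=f_t(x_t)-f_t(z_t)+Y_t-Y_{t-1}$ lies in $[-2,2]$ and has conditional mean at most $\sum_{\text{active}}2\eta$.

Apply (F) to $X_t/2$ with $v=n\ell$. An account never falls below $-a-1$, so for all $\tau$,
$$\sum_{t\le\tau}\big(f_t(x_t)-f_t(z_t)\big)\le-W_\tau+\sum_{\text{selected}}(a+1+2\eta B)+4\ell\sqrt n .$$
The last term is at most $4\Psi$.

By (1), $a=20\ell\Gamma m^\beta$ and $2\eta B=0.8\,\ell m^{1-\beta}/\Gamma$. A selected trial therefore contributes at most $22\ell\Gamma m^\beta\le22\ell\Gamma n^\beta$ to the sum. The expected contribution of one type is at most
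$$\frac nB\cdot p\cdot22\ell\Gamma m^\beta\le22\ell\Gamma n^\beta .$$
The sum thus has mean at most $22\Psi$. By (C1), it exceeds $66\Psi$ with probability at most $e^{-\ell^2}$. $\square$

### 7.3 Trials That Win

Call a trial with interval $I$ a *witness* if

- $u$ is $b$-short on $I$;
- $\Delta\le D(I)\le2\Delta$;
- $D(J)\le D(I)$ for every dyadic $J\subseteq I$.

**Lemma 3.** With probability at least $1-5T^2e^{-\ell}$, every selected witness holds $K$ chips from the end of its interval onward.

*Proof.* For each $B$ there are $n/B$ intervals and at most $B$ values of $m$, so there are at most $T^2$ trials. Fix one on whose interval $I$ the comparator is $b$-short. Let $\chi_t$ indicate that it is active in round $t$, and let $A_t,N_t$ be its account and chips after that round. We define three events, without conditioning on whether the trial is a witness.

First, by Lemma 1, with probability at least $1-3e^{-\ell}$,
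$$\sum_{t\in J}g_t\ge D(J)-\Delta/2\qquad\text{for all prefixes }J\text{ of }I.\tag{5}$$

Second, the increments of $A$ lie in $[-1,1]$, with conditional mean $q\chi_tg_t$ and conditional second moment at most $2q$. Apply (F) to their negatives with $v=2m$. By (2), $2\sqrt{2m\ell}\le q\Delta/2$. So with probability at least $1-e^{-\ell}$,
$$A_t\ge q\sum_{i\le t}\chi_ig_i-q\Delta/2\qquad\text{for all }t.\tag{6}$$

Third, consider an active round that begins with $N$ chips. A chip is gained with probability $\eta(N+2)f_t(z_t)$, which lowers $1/(N+1)$ by $1/((N+1)(N+2))$. If $N\ge1$, a chip is lost with probability $\eta Nf_t(y_t)$, which raises $1/(N+1)$ by $1/(N(N+1))$. Therefore, for every $N\ge0$,
$$\mathbb E_{t-1}\frac1{N_t+1}\le\frac{1-\eta g_t}{N+1}\le\frac{e^{-\eta g_t}}{N+1}.$$
It follows that $M_t=\exp\big(\eta\sum_{i\le t}\chi_ig_i\big)/(N_t+1)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-e^{-\ell}$,
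$$M_t<e^\ell\qquad\text{for all }t.\tag{7}$$

Now suppose that (5)–(7) hold and that the trial is a selected witness. For a prefix $J$ of $I$, the set $I\setminus J$ is a disjoint union of at most $\ell$ dyadic intervals. Hence
$$D(J)\ge D(I)-\ell D(I)\ge-2(\ell-1)\Delta .$$
The active rounds form a prefix, so (5) and (6) give $A_t\ge-(2\ell-1)q\Delta>-a$ for all $t$. Thus the account never stops the trial.

Suppose the trial never reaches $K$ chips. Then it is active throughout $I$. At the end of $I$ we have $N+1\le K\le e^\ell$, while (5) gives $\eta\sum_Ig_t\ge\eta\Delta/2=2\ell$. This contradicts (7). So the trial reaches $K$ chips, becomes inactive, and keeps them. $\square$

### 7.4 Large Regret Produces Enough Witnesses

Let $s_\tau$ be the least number of intervals in a partition of $[\tau]$ with $u$ being $b$-short on each. Put
$$H=128\ell^3\cdot300\Psi=38400\,\ell^6\Gamma n^\beta .$$

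**Lemma 4.** With probability at least $1-Te^{-\ell}$, the following holds for all $\tau\le n$. If $D([\tau])\ge6\ell Hs_\tau^{1-\beta}$, then the prizes $K$ of the selected witnesses with intervals inside $[\tau]$ sum to at least $300\Psi$.

*Proof.* Because the losses are fixed, $z_1,\dots,z_n$ are determined by the leader's seed and the variables $U_t$. They are therefore independent of the selection coins. Condition on $z_1,\dots,z_n$, which determines $D$ and the set of witnesses. Fix $\tau$ satisfying the hypothesis and write $s=s_\tau$.

*Step 1: choosing intervals.* Take an optimal partition of $[\tau]$ and cut it further at the multiples of $\lceil n/s\rceil$. This gives at most $2s$ pieces, each of length at most $2n/s$. In piece $k$, let $I_k$ be a dyadic subinterval maximizing $D$, and put $D_k=D(I_k)$.

Each piece is a disjoint union of at most $2\ell$ dyadic intervals. Hence $\sum_k\max\{D_k,0\}\ge3Hs^{1-\beta}$. Keep only the indices with
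$$D_k\ge80\ell\Gamma(n/s)^\beta.\tag{8}$$
The others contribute at most $160\ell\Gamma n^\beta s^{1-\beta}\le Hs^{1-\beta}$. So the kept indices satisfy
$$\sum_kD_k\ge2Hs^{1-\beta}.\tag{9}$$

*Step 2: each kept interval carries a witness.* Let $B=|I_k|$ and $\Delta(m)=10\Gamma Bm^{\beta-1}$. Let $m\ge1$ be the least power of two with $\Delta(m)\le D_k$. Since $D_k\le B<\Delta(1)$, we have $m\ge2$ and
$$\Delta(m)\le D_k<\Delta(m/2)\le2\Delta(m).$$
If $m>\rho B$, then
$$D_k<10\Gamma B^\beta(2/\rho)^{1-\beta}\le40\ell\Gamma B^\beta\le80\ell\Gamma(n/s)^\beta,$$
contrary to (8). So $m\le\rho B$. Since also $\Delta(m)\le B$, the pair $(B,m)$ is a type, and its trial on $I_k$ is a witness. Its prize satisfies
$$K\ge\frac{\rho\Delta}{8\ell}\ge\frac{D_k}{128\ell^3}.\tag{10}$$
Using $m\le\rho B\le n/s$ and $\beta\ge1/2$, we also get
$$\frac{Bn^{\beta-1}}{m^\beta}=\frac\Delta{10\Gamma}\,m^{1-2\beta}n^{\beta-1}\ge\frac{D_k}\Lambda,\qquad\text{where }\Lambda=20\Gamma n^\beta s^{1-2\beta}.$$
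So this witness is selected with probability at least $\min\{1,D_k/\Lambda\}$.

*Step 3: selection.* By (10), it suffices to show that the $D_k$ of the selected witnesses sum to at least $H$. Those with $D_k\ge\Lambda$ are selected with certainty. If they sum to at least $Hs^{1-\beta}$, we are done.

Otherwise, by (9), the kept indices with $D_k<\Lambda$ sum to at least $Hs^{1-\beta}$. Let $Z$ be the sum of $D_k$ over the selected ones among them. It is a sum of at most $2s$ independent variables in $[0,\Lambda]$. By the Cauchy–Schwarz inequality,
$$\mathbb EZ\ge\frac1\Lambda\sum_{k:\,D_k<\Lambda}D_k^2\ge\frac{H^2s^{2-2\beta}}{2s\Lambda}=\frac{H^2}{40\Gamma n^\beta}\ge2H .$$
Since $\Lambda\le20\Gamma n^\beta$, (C2) gives $\Pr(Z<H)\le e^{-H/(4\Lambda)}\le e^{-\ell}$. A union bound over $\tau$ finishes the proof. $\square$

### 7.5 Proof of Theorem 1

**One phase.** Inequality (4) and Lemmas 2–4 hold together with probability at least $1-11T^2e^{-\ell}$. Work on this event, and let $\tau$ be the real length of the phase.

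The phase had not succeeded before round $\tau$, so $W_{\tau-1}<300\Psi$. Chip counts are nonnegative, so Lemmas 3 and 4 force $D([\tau-1])\le6\ell Hs_\tau^{1-\beta}$. This is also true for $\tau=1$. Adding the last round and applying Lemma 2 gives, for an absolute constant $c_1$,
$$\text{regret of the phase}\le c_1\ell^7\Gamma s_\tau^{1-\beta}n^\beta.\tag{11}$$
If $s_\tau=1$, then (4) and Lemma 2 also give
$$\text{regret of the phase}\le80\Psi(n)-W_\tau.\tag{12}$$

**All phases.** Assign independent randomness in advance to each of the at most $T^2$ pairs of a starting time and a nominal length. This does not change the law of SFR, because the pair used next depends only on phases that started earlier. With probability at least $1-11T^4e^{-\ell}$, inequalities (11) and (12) then hold for every phase that occurs.

**Epochs.** Cut $[T]$ after each success, and call the resulting intervals *epochs*. An epoch $e$ consists of phases of nominal lengths $1,2,4,\dots,n_e$. All but the last run to completion, so the length $T_e$ of the epoch is at least $n_e$. In particular, all nominal lengths are at most $T$.

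Fix a partition of $[T]$ into $S=S_b(u)$ intervals on which $u$ is $b$-short. Let $s_e$ be the number of these intervals that meet epoch $e$.

If $s_e=1$ and the epoch ends in success, then (12) and (3) bound its regret by
$$3.5\cdot80\,\Psi(n_e)-300\,\Psi(n_e)<0.$$
Every other epoch has $s_e\ge2$ or is the last one. Since $\sum_e(s_e-1)\le S-1$, there are at most $S$ such epochs, and their $s_e$ sum to at most $2S$. Sum (11) over their phases, and use (3) and Hölder's inequality:
$$\mathrm{Reg}_T(u)\le3.5\,c_1\ell^7\Gamma\sum_es_e^{1-\beta}T_e^\beta\le3.5\,c_1\ell^7\Gamma(2S)^{1-\beta}T^\beta .$$

**All comparators.** For each $S\in[T]$, choose a sequence with $S_b\le S$ whose total loss is within $1$ of the infimum over such sequences. These $T$ choices are deterministic by Assumption 3. The bound above holds for all of them with probability at least $1-11T^5e^{-\ell}\ge1-\delta$. It then holds for every comparator, up to an additive $1$. $\square$

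### 7.6 Proof of Theorem 2

**(a)** Theorem 1 gives a number $G=\widetilde O(d^{3/2})$ such that, with probability at least $1-\delta$,
$$\mathrm{Reg}_T(v)\le G\sqrt{S_0(v)\,T}\qquad\text{for all }v\in\mathcal X^T.\tag{13}$$
This is the first claim, and it gives the second when $P_T=0$.

Otherwise fix $h>0$ and put $v_1=u_1$. For $t\ge2$, put $v_t=v_{t-1}$ if $\|u_t-v_{t-1}\|\le h$, and $v_t=u_t$ if not. Then $\|v_t-u_t\|\le h$ and $S_0(v)\le1+P_T/h$. Hence
$$\mathrm{Reg}_T(u)\le G\sqrt T+G\sqrt{TP_T/h}+LhT .$$
The choice $h=(G/L)^{2/3}(P_T/T)^{1/3}$ gives $G\sqrt T+2G^{2/3}L^{1/3}T^{2/3}P_T^{1/3}$. The parameter $h$ appears only in the analysis.

**(b)** Cutting $u$ greedily into maximal $R$-short intervals shows that $S_R(u)\le1+P_T/R$. Apply Theorem 1 with $\beta=3/4$. $\square$

## 8 Conclusion and Future Work

In fixed dimension, the minimax dynamic regret of one-point BCO is $\sqrt T+T^{2/3}P_T^{1/3}$ up to logarithms. One polynomial-time algorithm attains it for all values of $P_T$ at once.

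Three questions remain. The dimension factor of the path-length term is known only to lie between $d^{2/3}$ and $d$. The rate for smooth losses is proved here only on a ball. Finally, the reduction loses a factor $\ell^7$ and a large constant, neither of which we have tried to optimize.

## References

- P. Auer, P. Gajane and R. Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
- O. Besbes, Y. Gur and A. Zeevi (2015). Non-stationary stochastic optimization. *Operations Research*.
- S. Bubeck, Y. T. Lee and R. Eldan (2017). Kernel-based methods for bandit convex optimization. *STOC*.
- M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.
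- A. Flaxman, A. Kalai and H. B. McMahan (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*.
- H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo (2024). Online Newton method for bandit convex optimisation. *COLT*; arXiv:2406.06506.
- E. Hazan and Y. Li (2016). An optimal algorithm for bandit convex optimization. arXiv:1603.04350.
- C. He, B. Jiang and S. Zhang (2025). Non-stationary bandit convex optimization: an optimal algorithm with two-point feedback. arXiv:2508.04654.
- X. Liu, D. Baudry, J. Zimmert, P. Rebeschini and A. Akhavan (2025). Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980.
- T. Marinov and J. Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- N. Rajaraman and Y. Han (2026). The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
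- A. Rumi, A. Jacobsen, N. Cesa-Bianchi and F. Vitale (2026). Parameter-free dynamic regret for unconstrained linear bandits. arXiv:2603.25916.
- O. Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang (2026). From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968.
- C.-Y. Wei and H. Luo (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.
- M. Zhang (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
- P. Zhao, G. Wang, L. Zhang and Z.-H. Zhou (2019). Bandit convex optimization in non-stationary environments. arXiv:1907.12340.
- J. Zimmert and T. Marinov (2024). PRODuctive bandits: importance weighting no more. *NeurIPS*.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

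## Appendix A. Preliminaries

**(F)** Let $X_t\in[-1,1]$ be adapted, with $\sum_t\mathbb E_{t-1}X_t^2\le v$ almost surely for a constant $v\ge\ell$. With probability at least $1-e^{-\ell}$, all partial sums of $X_t-\mathbb E_{t-1}X_t$ are at most $2\sqrt{v\ell}$.

This is a form of Freedman's inequality. To verify it, take $\lambda=\sqrt{\ell/v}\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process
$$\exp\sum_{i\le t}\big(\lambda(X_i-\mathbb E_{i-1}X_i)-\lambda^2\mathbb E_{i-1}X_i^2\big)$$
is a supermartingale, and Ville's inequality gives the claim.

We also use the Chernoff bounds for a sum $Z$ of independent variables in $[0,C]$.

**(C1)** If $\mathbb EZ\le\mu$, then $\Pr(Z\ge3\mu)\le e^{-\mu/C}$.

**(C2)** $\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/(8C)}$.

## Appendix B. Proof of the Lower Bound

We apply Assouad's method on independent blocks of rounds, as is standard for such bounds (Shamir, 2013; Besbes et al., 2015; Liu et al., 2025). The losses are smoothed cones. Their minimizers lie close together, so changing them costs little path-length, and no query distinguishes them well.

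**Construction.** Let $\epsilon,\kappa\in(0,1]$. For $\theta\in\{\pm1\}^d$, define
$$w_\theta=\frac{\epsilon\theta}{\sqrt d},\qquad\phi_\theta(x)=\sqrt{\epsilon^2+\|x-w_\theta\|^2},\qquad h_\theta=\frac\kappa6\phi_\theta .$$
On $\mathbb B$ we have $0\le h_\theta\le1/2$. Split $[T]$ into blocks of length
$$B=\Big\lceil\frac{d^2}{432\kappa^2\epsilon^2}\Big\rceil,$$
the last possibly shorter. Draw an independent uniform $\theta$ for each block and an independent uniform $\zeta_t\in[0,1]$ for each round. Set
$$f_t(x)=\zeta_t+\zeta_t(1-\zeta_t)h_\theta(x),\qquad u_t=w_\theta .$$
These losses are convex, $1$-Lipschitz and $[0,1]$-valued, and their gradients are $(\kappa/\epsilon)$-Lipschitz. If $\kappa\epsilon\le d/\sqrt{432T}$, there is one block and $P_T=0$. In all cases,
$$P_T\le2\epsilon T/B\le864\kappa^2\epsilon^3T/d^2.\tag{14}$$

**Information in one query.** If $h_\theta(x)=h$, then $f_t(x)$ has density
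$$p_h(y)=\big((1+h)^2-4hy\big)^{-1/2},\qquad y\in[0,1].$$
For $h\in[0,1/2]$ we have $p_h\in[2/3,2]$ and $|\partial_hp_h|=|1+h-2y|\,p_h^3\le12$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(p_h\|p_{h'})\le216(h-h')^2 .$$

Let $\theta^i$ be $\theta$ with coordinate $i$ flipped. Then $|\phi_\theta(x)^2-\phi_{\theta^i}(x)^2|=4\epsilon|x_i|/\sqrt d$. Also $\|x\|\le\|x-w_\theta\|+\epsilon\le\sqrt2\,\phi_\theta(x)$. Therefore
$$\sum_{i=1}^d\big(h_\theta(x)-h_{\theta^i}(x)\big)^2\le\frac{\kappa^2}{36}\cdot\frac{16\epsilon^2\|x\|^2}{d\,\phi_\theta(x)^2}\le\frac{\kappa^2\epsilon^2}d .$$

**Regret in one round.** Fix $t$, and condition on the learner's seed and on all earlier blocks. Let $\mathbb P_\theta$ be the law of the at most $B-1$ observations made in the current block before round $t$. By the chain rule,
$$\frac1d\sum_i\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})\le\frac{216(B-1)\kappa^2\epsilon^2}{d^2}\le\frac12 .$$
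By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i})$ over $i$ is at most $1/2$. Moreover,
$$\mathbb P_\theta(x_{t,i}\theta_i\le0)+\mathbb P_{\theta^i}(x_{t,i}\theta_i\ge0)\ge1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i}).$$
Let $\varphi$ be the fraction of coordinates with $x_{t,i}\theta_i\le0$. Averaging over $i$ and $\theta$ gives $\mathbb E\varphi\ge1/4$.

We have $\|x_t-w_\theta\|^2\ge\varphi\epsilon^2$ and $\sqrt{1+\varphi}-1\ge0.4\varphi$. The factor $\zeta_t(1-\zeta_t)$ has mean $1/6$ and is independent of $(x_t,\theta)$. Hence
$$\mathbb E[f_t(x_t)-f_t(u_t)]\ge\frac16\cdot\frac{\kappa\epsilon}6\cdot\frac{0.4}4=\frac{\kappa\epsilon}{360}.$$
Some fixed realization of the losses and comparator therefore has expected regret at least $\kappa\epsilon T/360$.

**Parameters.** For part (a), take $\kappa=1$ and
$$\epsilon=\min\Big\{1,\max\Big\{\frac d{\sqrt{432T}},\Big(\frac{d^2P}{864T}\Big)^{1/3}\Big\}\Big\}.$$
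For part (b), take $\kappa=\epsilon$ and
$$\epsilon^2=\min\Big\{1,\max\Big\{\frac d{\sqrt{432T}},\Big(\frac{d^2P}{864T}\Big)^{2/5}\Big\}\Big\}.$$
In each case, either there is a single block or (14) gives $P_T\le P$. Substituting into $\kappa\epsilon T/360$ proves Theorem 3. $\square$

## Appendix C. Analysis for Smooth Losses

We replace the comparator by a random sequence that switches rarely and is almost unbiased. Wang et al. (2026) use unbiased sequences for this purpose under full information. We need the rounded points to stay in $\mathbb B$, and we accept a second-order bias to ensure this. The map $Q$ below is the classical ball-carving partition (Charikar et al., 1998).

**Lemma 5.** For $h\in(0,1/2]$ there is a random map $V:\mathbb B\to\mathbb B$ such that, for all $u,u'\in\mathbb B$,
$$\|V(u)-u\|\le3h,\qquad\|\mathbb EV(u)-u\|\le h^2,\qquad\Pr\big(V(u)\ne V(u')\big)\le\frac{7\sqrt d\,\|u-u'\|}h .$$

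*Proof.* Draw an infinite sequence of independent uniform points of $2\mathbb B$. For $w\in\mathbb B$, let $Q(w)$ be the first of them within distance $h$ of $w$. It is uniform on $w+h\mathbb B$.

We have $Q(w)\ne Q(w')$ only if the first point in the union of the two balls lies in their symmetric difference. Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. The symmetric difference has volume at most $2\|w-w'\|h^{d-1}\omega_{d-1}$, and $\omega_{d-1}/\omega_d\le\sqrt d$. Hence
$$\Pr\big(Q(w)\ne Q(w')\big)\le2\sqrt d\,\|w-w'\|/h.\tag{15}$$

Let $\pi$ be the projection onto $(1-h)\mathbb B$, and put
$$\sigma(u)=\frac u{\|u\|},\qquad\lambda(u)=\frac{\max\{0,\|u\|-1+h\}}h\in[0,1].$$
Then $u=\lambda(u)\sigma(u)+(1-\lambda(u))\pi(u)$, with the first term omitted when $\lambda(u)=0$. Draw one further independent uniform $\xi\in[0,1]$ and set
$$V(u)=\begin{cases}\sigma\big(Q(\sigma(u))\big)&\text{if }\xi<\lambda(u),\\ Q(\pi(u))&\text{otherwise.}\end{cases}$$
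This point lies in $\mathbb B$. It is reached from $u$ by at most three steps of length at most $h$, which proves the first claim.

For the second, $Q(\pi(u))$ has mean $\pi(u)$. For a unit vector $w$, symmetry about the axis through $w$ gives $\mathbb E\,\sigma(Q(w))=\alpha w$, where $\alpha$ is the mean cosine of the angle between $w$ and $Q(w)$. That cosine is at least $\sqrt{1-h^2}\ge1-h^2$. So the bias is at most $h^2$.

For the third, $V(u)\ne V(u')$ requires one of the following events:

- $\xi$ lies between $\lambda(u)$ and $\lambda(u')$;
- $Q(\pi(u))\ne Q(\pi(u'))$;
- both points have norm at least $1/2$, and $Q(\sigma(u))\ne Q(\sigma(u'))$.

The map $\lambda$ is $(1/h)$-Lipschitz and $\pi$ is $1$-Lipschitz. On points of norm at least $1/2$, the map $\sigma(u)=\mathrm{Proj}_{\mathbb B}(2u)$ is $2$-Lipschitz. By (15), the three probabilities sum to at most $(1+2\sqrt d+4\sqrt d)\|u-u'\|/h$. $\square$

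*Proof of Theorem 4.* Fix an outcome of the algorithm for which (13) holds. The case $P_T=0$ is immediate, so let $P_T>0$ and put $v_t=V(u_t)$. All expectations below are over $V$ only. Smoothness and Lemma 5 give
$$\mathbb Ef_t(v_t)\le f_t(u_t)+(L+4.5\nu)h^2,\qquad\mathbb ES_0(v)\le1+7\sqrt d\,P_T/h .$$
Inequality (13) holds for every realization of $v$. Averaging it and using Jensen's inequality gives
$$\mathrm{Reg}_T(u)\le G\sqrt T+G\sqrt{7\sqrt d\,TP_T/h}+(L+4.5\nu)h^2T .$$
Take $h=(G^2\sqrt d\,P_T/T)^{1/5}$. If $h\le1/2$, the last two terms sum to $(\sqrt7+L+4.5\nu)h^2T$. If $h>1/2$, then $\mathrm{Reg}_T(u)\le T\le4h^2T$ directly. Since
$$h^2T=G^{4/5}d^{1/5}T^{3/5}P_T^{2/5}=\widetilde O\big(d^{7/5}T^{3/5}P_T^{2/5}\big),$$
the theorem follows. $\square$
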